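# Approximability of Nonnegative Matrix Factorization under Angle Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative matrix factorization (NMF) with orthogonal factors can be approximated within a constant factor in polynomial time. Charikar and Hu, who proved this, asked what happens when orthogonality is replaced by a lower bound $\theta<\pi/2$ on the angles between components. We show that for every such $\theta$, no finite approximation ratio is possible unless P = NP. We then determine the additive error needed to restore a constant ratio. Let $\gamma$ bound the sum of the cosines between any one component and the others. We give a deterministic polynomial-time algorithm that meets the angle constraints exactly and has error $O(\mathrm{OPT}+\gamma\|V\|_F)$ on a data matrix $V$. If the cosines may exceed their bounds by a constant factor, the error falls to $O(\mathrm{OPT}+\gamma^2\|V\|_F)$. Unless P = NP, the exponent in the first bound is optimal, and the additive term in the second is optimal up to an absolute constant. No constant depends on the dimensions, the rank or the conditioning, and the noise is arbitrary.

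## I. Introduction

Given a matrix $V\in\mathbb R_+^{F\times N}$ and an integer $K$, nonnegative matrix factorization (NMF) asks for $W\in\mathbb R_+^{F\times K}$ and $H\in\mathbb R_+^{K\times N}$ that minimize $\|V-WH\|_F$. It is a standard way to learn interpretable features [1], and it is NP-hard [2]. In clustering applications, one often also requires the columns of $W$ and the rows of $H$ to be orthogonal [3]. For this orthogonal problem, Charikar and Hu [4] obtained a constant-factor approximation for every $V$ and every $K$.

Orthogonal nonnegative vectors have disjoint supports, so this model does not let two topics share even one word. Charikar and Hu left open the more flexible problem in which distinct columns of $W$, and distinct rows of $H$, need only make an angle of at least $\theta<\pi/2$ [4, Section 1]. This paper answers their question.

### A. Main Contributions

Write $\mu=\cos\theta$. We also keep track of a bound $\gamma$ on the sum of the cosines between one component and all the others. The problem of [4] is the case $\gamma=(K-1)\mu$. When each component overlaps only a few others, $\gamma=O(\mu)$ for every $K$.

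*1) Hardness:* For every fixed $\theta<\pi/2$, it is NP-hard to decide whether the optimal error is zero. Hence the theorem of [4] does not extend to any smaller angle. More strongly, when an exact factorization exists, it is NP-hard to reach relative error $c\gamma^2$, where $c>0$ is an absolute constant. This holds even if the output ignores the angle constraints and uses $(1+c)K$ components.

*2) Algorithms:* An additive term is therefore necessary. We look for the smallest $a(\gamma)$ such that error $O(\mathrm{OPT})+a(\gamma)\|V\|_F$ can be reached in polynomial time. The first row below is what follows from [4]. The other two are new, and their limits assume P ≠ NP.

| Requirement on the output | Attainable $a(\gamma)$ | Not attainable |
|---|---|---|
| Orthogonal | $O(\gamma^{1/2})$ (Remark 1) | $o(\gamma^{1/2})$ (Remark 1) |
| Angle constraints hold exactly | $O(\gamma)$ (Theorem 7) | $O(\gamma^{1+\epsilon})$ (Theorem 5) |
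| Cosine bounds hold up to a constant factor | $O(\gamma^2)$ (Theorem 8) | $c\gamma^2$ (Theorem 4) |

The upper bounds are informative when $\gamma$ is below an absolute constant. Their main difficulty is that a weak component can be hidden by the small overlaps of a strong one. We separate the two by filtering the spectrum of $V$ at all dyadic scales, in such a way that the noise is paid for only once.

### B. Related Work

*1) Orthogonal NMF and clustering:* The closest work is [4]. Earlier, Asteris et al. [6] gave an approximation scheme for orthogonal NMF with running time exponential in $K$, and Pompili et al. [7] related the problem to spherical $k$-means. Liu and Tan [8] group the columns greedily into circular cones and fit one rank-one term to each cone. They bound the relative error when all columns lie in well-separated cones. Our first stage applies this technique to filtered matrices, where the cones are derived rather than assumed. Clustering a spectral embedding by angle also appears in [13], [14].

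*2) Provable algorithms for NMF:* If relative error $\epsilon$ is possible, the general algorithm of Arora et al. [9] reaches $O(\epsilon^{1/2}K^{1/4})$ in time exponential in a polynomial of $K$. Algorithms for near-separable matrices [9], [10] run in polynomial time, but they need the noise in every data point to be small compared with a conditioning parameter. We make no such assumption.

*3) Complexity of NMF:* Exact NMF is NP-hard [2], and Vandaele [11] recently showed that approximate NMF is NP-hard already for $K=2$. These results concern the problem without angle constraints. Our main reduction uses a noise-tolerant form of the fooling-set argument for nonnegative rank; see [12].

### C. Notations

We write $A(i,j)$ for an entry of $A$, and $A_j$ and $A_S$ for the columns indexed by $j$ and by a set $S$. The vector $e_k$ is a standard basis vector, and $[A;B]$ stacks $A$ on top of $B$. Inequalities, $|A|$ and $(A)_+$ are entrywise. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $A=B+O(a)$ means $\|A-B\|=O(a)$. Implied constants are absolute. We often use $\|AB\|_F\le\|A\|\|B\|_F$, and the fact that $|A|\le B$ implies $\|A\|\le\|B\|$.

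## II. Problem Formulation

We first define the constraints. We then prove three lemmas that are used in Section IV.

### A. The Angle Constraints

**Definition 1.** Let $0<\mu\le\gamma$. A nonnegative matrix $A$ is *$(\mu,\gamma)$-disjoint* if
$$A_k^TA_l\le\mu\quad(k\ne l),\qquad \sum_{l\ne k}A_k^TA_l\le\gamma\quad\text{for all }k. \tag{1}$$
It is *$(\mu,\gamma)$-incoherent* if (1) holds after its nonzero columns are scaled to unit length. A factorization $(W,H)$ is $(\mu,\gamma)$-incoherent if both $W$ and $H^T$ are.

The second quantity in (1) is the cumulative coherence of [5]. Let $\mathrm{OPT}$ be the minimum of $\|V-WH\|_F$ over $(\mu,\gamma)$-incoherent factorizations with inner dimension $K$. Inputs are rational, and $V\neq0$.

After zero terms are discarded, any feasible product has the form
$$X=U\Sigma Y^T=\sum_k\sigma_ku_ky_k^T,$$
where $\sigma_k>0$ and $u_k,y_k$ are nonnegative unit vectors. Nonnegativity gives $\|\sigma\|\le\|X\|_F$, so the minimum is attained by compactness. From now on, $X$ is a minimizer. Since zero is feasible, $\mathrm{OPT}\le\|V\|_F$ and $\|\sigma\|\le2\|V\|_F$.

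**Remark 1.** Let $\gamma\le1$. Keeping only one largest entry in each row of $U$ and of $Y$ moves each column by at most $\sqrt\gamma$. So the algorithm of [4] has error $O(\mathrm{OPT}+\sqrt\gamma\|V\|_F)$. No orthogonal output can do better in general. The matrix with rows $(1,0)$, $(0,1)$, $(\sqrt\gamma,\sqrt\gamma)$ has $\mathrm{OPT}=0$ for $K=2$ and $\mu=\gamma$. An orthogonal product either has rank at most one or has a zero in its last row, so its error is at least $\sqrt\gamma$.

### B. Useful Lemmas

Here and in Section IV we assume $\gamma\le\gamma_0$, a sufficiently small absolute constant. For larger $\gamma$, the zero factorization already satisfies our upper bounds.

For a square matrix $\Gamma$, let $r(\Gamma)$ be the largest row or column sum of $|\Gamma|$, and define
$$\|\Gamma\|_\star:=r(\Gamma)+\frac\gamma\mu\max_{k\ne l}|\Gamma(k,l)|.$$
This norm is submultiplicative, monotone in $|\Gamma|$, and at least $\|\Gamma\|$. The nonnegative matrix $G:=(U^TU-I)+(Y^TY-I)$ has $\|G\|_\star\le4\gamma$.

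Call $\Gamma$ *dominated* if $|\Gamma|\le\sum_{p\ge1}(CG)^p$ for an absolute constant $C$. Up to the value of $C$, this property is preserved by sums, products, multiplication by bounded diagonal matrices, and the map $\Gamma\mapsto(I+\Gamma)^{-1}-I$. We use only a fixed number of these operations. Hence all dominated matrices below are bounded entrywise by one matrix $\bar G$ with $\|\bar G\|_\star=O(\gamma)$.

For a scale $\lambda>0$, define
$$Q_\lambda(V):=V^TV(V^TV+\lambda^2I)^{-1},$$
$$\Phi_\lambda(V):=\big[\lambda V(V^TV+\lambda^2I)^{-1};\ Q_\lambda(V)\big]\,Q_\lambda(V),$$
$$\Delta_\lambda:=\big[Q_\lambda(V)-Q_\lambda(X);\ \Phi_\lambda(V)-\Phi_\lambda(X)\big].$$

The first lemma bounds the noise at all scales together. Its proof is a vector-valued form of a standard argument for Lipschitz matrix functions [15].

**Lemma 1.** $\sum_{\lambda\in2^{\mathbb Z}}\lambda^2\|\Delta_\lambda\|_F^2=O(\mathrm{OPT}^2)$.

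*Proof:* Let $\mathcal V=\begin{bmatrix}0&V\\V^T&0\end{bmatrix}$, and define $\mathcal X$ in the same way. The matrices $Q_\lambda(V)$ and $\Phi_\lambda(V)$ are submatrices of $f(\mathcal V/\lambda)$, for $f(s)=s^2/(1+s^2)$ and $f(s)=(s^3+s^4)/(1+s^2)^2$ respectively.

Both functions satisfy $|f'(s)|=O(\min\{|s|,1/|s|\})$, so $\sum_\lambda f'(s/\lambda)^2=O(1)$ uniformly in $s$. Integration gives
$$\sum_\lambda\lambda^2\big(f(s/\lambda)-f(s'/\lambda)\big)^2=O\big((s-s')^2\big).$$
Let $(a_i,p_i)$ and $(b_j,q_j)$ be orthonormal eigensystems of $\mathcal V$ and $\mathcal X$. For every function $h$,
$$\|h(\mathcal V)-h(\mathcal X)\|_F^2=\sum_{i,j}\big(h(a_i)-h(b_j)\big)^2(p_i^Tq_j)^2.$$
Apply this with $h(s)=\lambda f(s/\lambda)$, sum over $\lambda$, and compare with the case $h(s)=s$. ∎

The second lemma says that the filters act almost diagonally on the components of $X$, whatever their sizes. Let $D$ and $\bar D$ be diagonal with entries
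$$d_k=\frac{\sigma_k}{\sqrt{\sigma_k^2+\lambda^2}},\qquad \bar d_k=\frac{\lambda}{\sqrt{\sigma_k^2+\lambda^2}}.$$

**Lemma 2.** For each $\lambda$, there are dominated matrices $\Gamma_0,\Gamma_1,\Gamma_2$ such that
$$Q_\lambda(X)=Y(D^2+\Gamma_0)Y^T,$$
$$\Phi_\lambda(X)=\big[UD(D^2\bar D+\Gamma_1);\ YD(D^3+\Gamma_2)\big]Y^T.$$

*Proof:* Put $B=\Sigma U^TU\Sigma$ and
$$J=D(Y^TY+\lambda^2B^{-1})D=DY^TYD+\bar D(U^TU)^{-1}\bar D.$$
Since $D^2+\bar D^2=I$, both $J-I$ and $J^{-1}-I$ are dominated. From $X^TX=YBY^T$ we get
$$Y^T(X^TX+\lambda^2I)^{-1}=(Y^TYB+\lambda^2I)^{-1}Y^T=B^{-1}DJ^{-1}DY^T.$$
Therefore
$$Q_\lambda(X)=YDJ^{-1}DY^T,\qquad \lambda X(X^TX+\lambda^2I)^{-1}=U(U^TU)^{-1}\bar DJ^{-1}DY^T.$$
By symmetry, $Q_\lambda(X^T)=UD\tilde J^{-1}DU^T$ with $\tilde J^{-1}-I$ dominated. The upper block of $\Phi_\lambda(X)$ is
$$Q_\lambda(X^T)\,\lambda X(X^TX+\lambda^2I)^{-1}=UD\,(\tilde J^{-1}D\bar DJ^{-1}D)\,Y^T.$$
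The lower block is $YD\,(J^{-1}DY^TYDJ^{-1}D)\,Y^T$. Expanding the products proves the claim. ∎

The constraints (1) are not convex. The third lemma projects onto them approximately, with no violation. It adapts the factor-two rounding for vertex cover [16].

**Lemma 3 (Thinning).** Given $B\ge0$, a positive diagonal matrix $S$, and bounds $(\mu',\gamma')$, one can compute in polynomial time a $(\mu',\gamma')$-disjoint matrix $E\le B$ such that
$$\|(B-E)S\|_F\le2\|(B-A)_+S\|_F$$
for every $(\mu',\gamma')$-disjoint $A$.

*Proof:* For variables $x_{ik}\in[0,1]$, put
$$m_{kl}(x)=\sum_iB(i,k)B(i,l)(1-x_{ik}-x_{il})_+.$$
Minimize $\sum_{i,k}S(k,k)^2B(i,k)^2x_{ik}^2$ subject to $m_{kl}\le\mu'$ for $k\neq l$ and $\sum_{l\ne k}m_{kl}\le\gamma'$. With auxiliary variables this is a convex quadratic program, so it is solvable in polynomial time [17].

Given $A$, choose $x$ with $B(i,k)(1-x_{ik})=\min\{A(i,k),B(i,k)\}$. This point is feasible, because $(1-x-x')_+\le(1-x)(1-x')$. Its value is $\|(B-A)_+S\|_F^2$.

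For an optimal $x$, return $E(i,k)=B(i,k)(1-2x_{ik})_+$. The error bound is immediate. Disjointness follows from $(1-2x)_+(1-2x')_+\le(1-x-x')_+$. ∎

## III. Hardness Theorems

We first show that an additive error of order $\gamma^2$ is unavoidable. We then show that exact feasibility costs more.

We use the following form of the PCP theorem [18, Proposition 2.1.2]. Consider 3CNF formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some $\epsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\epsilon_0$ fraction of the clauses.

**Theorem 4.** There is an absolute constant $c>0$ such that, for every fixed $\gamma\in(0,1]$, it is NP-hard to distinguish the following cases, given $V$ and $K$.

- (a) $V=WH$ for a $(\gamma,\gamma)$-incoherent factorization with inner dimension $K$.
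- (b) Every nonnegative factorization with inner dimension at most $(1+c)K$ has $\|V-WH\|_F>c\gamma^2\|V\|_F$.

Taking $\gamma=\cos\theta$ shows that, unless P = NP, angle-constrained NMF has no finite approximation ratio for any $\theta\in(0,\pi/2)$. This holds whether one factor or both are constrained.

*Proof:* Fix a formula as above. Let $t$ be a rational number in $[c_0\gamma/2,c_0\gamma]$, where $c_0$ is a small absolute constant.

*Construction.* An *anchor* $k$ indexes both a row and a column, and $V(k,k)=1$. Each literal is an anchor. A *gadget* on literals $x_1,\dots,x_s$ has new anchors $b,c_1,\dots,c_s$, one additional column $z$, and the entries
$$V(x_i,b)=V(b,c_i)=V(c_i,z)=t,\qquad V(x_i,c_j)=t^2\quad(i\ne j),$$
$$V(b,z)=(s-1)t^2,\qquad V(x_i,z)=(s-2)t^3.$$
Each clause receives a gadget on its three literals. Each variable receives a *transposed* gadget on its two literals, in which rows and columns exchange roles. All other entries are zero.

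Let $K$ be the number of anchors, which is proportional to the number of clauses. Each row and column has $O(1)$ nonzero entries, so $\|V\|_F^2=O(K)$. Also,
$$V(k,k')V(k',k)=0\quad\text{for distinct anchors }k,k'. \tag{2}$$

*Completeness.* Fix a satisfying assignment. We define one term $w_kh_k^T$ for each anchor. In a clause gadget, select a true literal $x_a$ and put
$$w_b=e_b+t\sum_{i\ne a}e_{x_i},\qquad h_b=e_b+te_{c_a},\qquad h_{c_j}=e_{c_j}+te_z\quad(\text{all }j),$$
$$w_{c_a}=e_{c_a},\qquad w_{c_j}=e_{c_j}+te_b+t^2\sum_{i\notin\{a,j\}}e_{x_i}\quad(j\ne a).$$
These terms reproduce the columns $b,c_1,\dots,c_s,z$ exactly, except that they vanish in row $x_a$. In a variable gadget, select the false literal and use the transposed terms.

For a true literal $x$, let $w_x=e_x$, and let $h_x$ be $e_x$ plus the entries of row $x$ in the gadgets that selected $x$. For a false literal, do the transposed thing. The terms now sum to $V$.

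Each vector has entry $1$ at its own anchor and $O(1)$ other nonzero entries, all at most $t$. Each coordinate is used by $O(1)$ vectors. So every sum of cosines is $O(t)$, which is at most $\gamma$ if $c_0$ is small. This proves (a).

*Soundness.* Let $\eta$ be a small absolute constant. Suppose that $M=\sum_{l=1}^{K'}w_lh_l^T$ has nonnegative factors, with
$$K'\le(1+\eta)K,\qquad\|M-V\|_F^2\le\eta t^4K.$$
Put $\tau=10^{-3}$. Call a row or column *clean* if $M-V$ has norm at most $\tau t^2$ on it. All but $O(\eta K)$ are clean.

*Step 1: Most terms belong to a single anchor.* Let $p_{kl}=w_l(k)h_l(k)$. By (2),
$$\sum_l\sum_{k\ne k'}p_{kl}p_{k'l}\le\sum_{k\ne k'}M(k,k')M(k',k)=O(\sqrt\eta K).$$
Since $\sum_kM(k,k)\ge(1-\sqrt\eta)K$, the Cauchy–Schwarz inequality gives $\sum_l(\sum_kp_{kl})^2\ge K-O(\sqrt\eta K)$. We also have $\sum_kM(k,k)^2\le K+O(\sqrt\eta K)$. Together these give
$$\sum_k\Big(M(k,k)^2-\sum_lp_{kl}^2\Big)=O(\sqrt\eta K), \tag{3}$$
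and every summand is nonnegative.

Say that term $l$ *owns* anchor $k$ if row $k$ and column $k$ are clean and $p_{kl}\ge1-2\tau$. A clean anchor without an owner contributes at least $(1-\tau)\tau$ to (3). So only $O(\sqrt\eta K)$ anchors have no owner.

An anchor has at most one owner. A term owns at most one anchor, since $p_{kl}p_{k'l}\le M(k,k')M(k',k)\le4t^2$ for distinct clean anchors. Call the terms that own nothing *free*. Their number is $f=O(\sqrt\eta K)$. Give each owner the name of its anchor, and scale it so that $w_k(k)=h_k(k)\le1+\tau$.

*Step 2: Free terms affect few gadgets.* Consider the entries of value $t$ to which the free terms together contribute more than $\tau t$. Because $V$ has $O(1)$ nonzero entries in each row and column, we can choose a constant fraction of them, $(i_1,j_1),\dots,(i_g,j_g)$, with $V(i_p,j_q)=0$ for $p\ne q$.

Restrict the sum of the free terms to these rows and columns. Scale its rows down so that the diagonal equals $\tau t$, and call the result $B$. Its off-diagonal entries are bounded by those of $|M-V|$. The inequality $(\operatorname{tr}B)^2\le\operatorname{rank}(B)\|B\|_F^2$ gives
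$$g^2\le f\,(g+\eta K/\tau^2).$$
As $g=O(K)$, it follows that $g=O(\eta^{1/4}K)$.

Call a gadget *regular* if its rows and columns are clean, its anchors (including its literals) are owned, and free terms contribute at most $\tau t$ to each of its entries of value $t$. All but $O(\eta^{1/4}K)$ gadgets are regular.

*Step 3: Decoding.* Let $V(i,j)=t$ in a regular gadget. The owners of anchors other than $i$ and $j$ contribute at most
$$\frac1{1-2\tau}\sum_{k\ne i,j}M(i,k)M(k,j)=O(t^2)\le\tau t$$
to this entry. So in a regular clause gadget, for every $i$,
$$h_{x_i}(b)+w_b(x_i)\ge0.99t,\qquad h_b(c_i)+w_{c_i}(b)\ge0.99t,\qquad h_{c_i}(z)\ge0.99t.$$
The entry $(b,z)$ gives $\sum_iw_{c_i}(b)h_{c_i}(z)\le(s-1+\tau)t^2$. Hence some $i$ has $w_{c_i}(b)\le0.7t$, and so $h_b(c_i)\ge t/4$. Since $V(x_i,c_i)=0$, we get $w_b(x_i)\le4\tau t$, and finally
$$h_{x_i}(b)\ge t/2. \tag{4}$$

By the transposed argument, a regular variable gadget, whose anchor $b$ we denote by $b'$, has a literal $y$ with $w_y(b')\ge t/2$. Set one such literal to false, and assign the remaining variables arbitrarily. The literal in (4) cannot be $y$. Otherwise $M(b',b)\ge t^2/4$, although $V(b',b)=0$ and row $b'$ is clean.

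Thus a clause is satisfied whenever its gadget and the gadgets of its variables are regular. Only an $O(\eta^{1/4})$ fraction of the clauses is violated, and this is less than $\epsilon_0$ for small $\eta$. So no such $M$ exists for a formula of the second kind. Since $\sqrt{\eta K}\,t^2=\Omega(\gamma^2\|V\|_F)$, this proves (b). ∎

**Theorem 5.** Let $C,\epsilon>0$ be constants. Suppose that a polynomial-time algorithm, given $(V,K,\mu)$ and $\gamma=(K-1)\mu$, always returns a $(\mu,\gamma)$-incoherent factorization with inner dimension $K$ and
$$\|V-WH\|_F\le K^C\big(\mathrm{OPT}+\mu^{1+\epsilon}\|V\|_F\big).$$
Then P = NP.

*Proof:* See Appendix A. ∎

## IV. Approximation Theorems

Both of our algorithms start from the estimates produced by Algorithm 1. In it, $\alpha$ is a small absolute constant, and $\Lambda$ is the set of powers of two between $\gamma^2\|V\|_F/\sqrt K$ and $\|V\|_F$.

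> **Algorithm 1: Multiscale cone clustering**
>
> **Input:** $V,K,\gamma$. **Output:** at most $K$ triples $(\hat\sigma,\hat u,\hat y)$.
>
> Take $\lambda\in\Lambda$ in decreasing order, and let $q_1,\dots,q_N$ be the columns of $Q_\lambda(V)$. For each nonzero $q_m$, do the following. Stop once $K$ triples have been output.
>
> 1. Put $z=q_m/\|q_m\|$ and $S=\{n:q_n\ne0,\ \angle(q_n,z)\le\alpha\}$. Let $g(n)=z^Tq_n$ for $n\in S$, and $g(n)=0$ otherwise.
> 2. If $\|g\|<1/4$, or if $z$ is within angle $\pi/6$ of an axis already stored at any scale, go to the next column.
> 3. Store the cone $(\lambda,z,S)$ with axis $z$. Compute $[a;b]=\Phi_\lambda(V)\,g/\|g\|$, where $a\in\mathbb R^F$ and $b\in\mathbb R^N$.
> 4. Output $\hat u=a/\|a\|$, $\hat y=b/\|b\|$ and $\hat\sigma=\lambda\min\{8,\|b\|/\|a\|\}$.

Since $z^TQ_\lambda(V)g=\|g\|^2>0$, both $a$ and $b$ are nonzero. Collect the output in matrices $\hat U,\hat Y$ and a diagonal matrix $\hat\Sigma$. Put
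$$\varrho:=\mathrm{OPT}+\gamma^2\|V\|_F.$$

**Lemma 6.** Some of the triples can be matched one-to-one with components of $X$ so that the following holds. Index the matched pairs by $\mathcal M$, and let $\Sigma_{\mathcal M}=\operatorname{diag}(\sigma_k)_{k\in\mathcal M}$.

1. The unmatched $\sigma_k$ and the unmatched $\hat\sigma_j$ have sum of squares $O(\varrho^2)$.
2. We have $\hat U_{\mathcal M}=U_{\mathcal M}(I+\Gamma)+R$, where
$$\|\Gamma\|_\star+\|\Sigma_{\mathcal M}^{-1}\Gamma\Sigma_{\mathcal M}\|_\star=O(\gamma),\qquad\|R\Sigma_{\mathcal M}\|_F=O(\varrho). \tag{5}$$
The same holds for $\hat Y$ and $Y$, with their own $\Gamma$ and $R$.
3. For $k\in\mathcal M$, we have $\sigma_k/2\le\hat\sigma_k\le2\sigma_k$ and $\sigma_k=(1+\delta_k)\hat\sigma_k+\delta'_k$, where $|\delta_k|=O(\gamma)$ and $\|\delta'\|=O(\varrho)$.

*Proof:* See Appendix B. ∎

In particular, $\|\hat\sigma\|=O(\|V\|_F)$. We first use the lemma to meet the constraints exactly.

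**Theorem 7.** A deterministic polynomial-time algorithm, given $(V,K,\mu,\gamma)$, returns a $(\mu,\gamma)$-incoherent factorization with inner dimension $K$ and
$$\|V-WH\|_F=O\big(\mathrm{OPT}+\gamma\|V\|_F\big).$$

*Proof:* Put $\varrho_1=\mathrm{OPT}+\gamma\|V\|_F$ and $B=|\hat U|$. Let $A$ have the size of $B$, with column $u_k$ for $k\in\mathcal M$ and zero columns elsewhere. Then $A$ is $(\mu,\gamma)$-disjoint, and Lemma 6 gives $\|(B-A)\hat\Sigma\|_F=O(\varrho_1)$. Lemma 3 therefore computes a $(\mu,\gamma)$-disjoint $E\le B$ with $\|(B-E)\hat\Sigma\|_F=O(\varrho_1)$.

It remains to restore unit lengths without increasing any inner product. Call row $i$ *private to $k$* if $E(i,k)>0$ and $\sum_{l\ne k}E(i,l)\le8\gamma E(i,k)$. A row is private to at most one column. In each private row, set the other entries to zero. By (1), this moves each column by at most $\sqrt8\,\gamma$.

Write the resulting column $k$ as $p_k+r_k$, where $p_k$ is supported on the rows private to $k$ and $r_k$ on the others. Again by (1), the entries of $E_k$ outside its private rows have sum of squares at most $1/8$. We now define $W_k$ in two cases.

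- If $\|E_k\|<1/2$, put $W_k=0$. Then $\|W_k-B_k\|\le2\|B_k-E_k\|$.
- Otherwise $\|p_k\|^2\ge1/8\ge\|r_k\|^2$. Obtain $W_k$ by scaling $p_k$ up until the column has unit length. This moves the column by
$$\sqrt{1-\|r_k\|^2}-\|p_k\|\le1-\|p_k+r_k\|^2\le2\|B_k-p_k-r_k\|.$$

The scaling changes no inner product between distinct columns, so $W$ is $(\mu,\gamma)$-incoherent. In both cases $\|W_k-B_k\|=O(\|B_k-E_k\|+\gamma)$. Hence $\|(W-A)\hat\Sigma\|_F=O(\varrho_1)$.

Construct $Z$ and $A'$ from $\hat Y$ and $Y$ in the same way, and put $H=\hat\Sigma Z^T$. Then
$$\|WH-X\|_F\le\|(W-A)\hat\Sigma\|_F\|Z\|+\|A\|\|(Z-A')\hat\Sigma\|_F+\|A\hat\Sigma A'^T-X\|_F.$$
The spectral norms are $O(1)$, and the last term is $O(\varrho_1)$ by parts 1 and 3 of Lemma 6. Padding with zero terms gives inner dimension $K$. ∎

To reach $\gamma^2$, we must undo the unknown mixing $\Gamma$ in Lemma 6. For a nonnegative matrix $E$, define the polytope
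$$\mathcal P(E):=\{W\ge0:\ |W-E|\le E\Theta\ \text{ for some }\Theta\ge0\text{ with }\|\Theta\|_\star\le C_2\gamma\}.$$
Here and below, $C_1$ and $C_2$ are sufficiently large absolute constants.

> **Algorithm 2: Second-order refinement**
>
> **Input:** $V,K,\mu,\gamma$. **Output:** $W,H$.
>
> 1. Run Algorithm 1.
> 2. Apply Lemma 3 to $|\hat U|$ and to $|\hat Y|$, with weights $\hat\Sigma$ and bounds $(C_1\mu,C_1\gamma)$. Call the results $E$ and $E'$.
> 3. Over $W\in\mathcal P(E)$ and $Z\in\mathcal P(E')$, minimize
> $$\|V-W\hat\Sigma E'^T-E\hat\Sigma Z^T+E\hat\Sigma E'^T\|_F.$$
> 4. Set $W_k=0$ if $\|E_k\|<1/2$, and $Z_k=0$ if $\|E'_k\|<1/2$. Return $W$ and $H=\hat\Sigma Z^T$.

Step 3 is a convex quadratic program of polynomial size.

**Theorem 8.** Algorithm 2 runs in deterministic polynomial time. It returns an $(O(\mu),O(\gamma))$-incoherent factorization with inner dimension at most $K$ and
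$$\|V-WH\|_F=O\big(\mathrm{OPT}+\gamma^2\|V\|_F\big).$$

*Proof:* Put $B=|\hat U|$. Lemma 6 gives $B_{\mathcal M}\le U_{\mathcal M}(I+|\Gamma|)+|R|$. The Gram matrix of $U_{\mathcal M}(I+|\Gamma|)$ is within $O(\gamma)$ of $I$ in the norm $\|\cdot\|_\star$. So this matrix, padded with zero columns, is $(C_1\mu,C_1\gamma)$-disjoint. By Lemma 3,
$$\|(B-E)\hat\Sigma\|_F=O(\varrho), \tag{6}$$
and the same holds for $E'$.

The columns of $E$ have length at most one, so $\|E\|=O(1)$. Thus every $W\in\mathcal P(E)$ has $\|W-E\|=O(\gamma)$, and likewise for $Z$. The objective in Step 3 therefore differs from $\|V-W\hat\Sigma Z^T\|_F$ by at most
$$\|(W-E)\hat\Sigma(Z-E')^T\|_F=O(\gamma^2\|V\|_F). \tag{7}$$

We next exhibit a feasible pair with error $O(\varrho)$. The matrix $\Theta=|(I+\Gamma)^{-1}-I|$ satisfies the bounds on $\Gamma$ in (5). Since $U_{\mathcal M}=(\hat U_{\mathcal M}-R)(I+\Gamma)^{-1}$ is nonnegative,
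$$|U_{\mathcal M}-B_{\mathcal M}|\le|U_{\mathcal M}-\hat U_{\mathcal M}|\le B_{\mathcal M}\Theta+|R|(I+\Theta).$$
It follows that
$$|U_{\mathcal M}-E_{\mathcal M}|\le E_{\mathcal M}\Theta+R_1,\qquad R_1:=(|R|+B_{\mathcal M}-E_{\mathcal M})(I+\Theta).$$
By (5), (6) and $\|\Sigma_{\mathcal M}^{-1}(I+\Theta)\Sigma_{\mathcal M}\|=O(1)$, we have $\|R_1\Sigma_{\mathcal M}\|_F=O(\varrho)$.

Move each entry of $U_{\mathcal M}$ towards the corresponding entry of $E_{\mathcal M}$ until their distance is at most the corresponding entry of $E_{\mathcal M}\Theta$. Use the columns of $E$ outside $\mathcal M$. This gives $W^\circ\in\mathcal P(E)$ with $\|(W^\circ_{\mathcal M}-U_{\mathcal M})\Sigma_{\mathcal M}\|_F=O(\varrho)$.

Define $Z^\circ$ from $Y$ in the same way, and then multiply its column $k\in\mathcal M$ by $1+\delta_k$. This changes $\Theta$ by $O(\gamma)$ in the norm $\|\cdot\|_\star$, so $Z^\circ\in\mathcal P(E')$. All these factors have bounded spectral norm. Parts 1 and 3 of Lemma 6 now give
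$$\|W^\circ\hat\Sigma Z^{\circ T}-X\|_F=O(\varrho).$$
By (7), the minimizer in Step 3 also has error $O(\varrho)$.

By (6), the weights $\hat\sigma_k$ of the columns deleted in Step 4 have sum of squares $O(\varrho^2)$. So that step adds $O(\varrho)$ to the error.

Finally, $W^TW\le(I+\Theta)^TE^TE(I+\Theta)$, where $\Theta$ now certifies $W\in\mathcal P(E)$ in Step 3. The off-diagonal part of the right side is $O(\gamma)$ in the norm $\|\cdot\|_\star$. The surviving columns have length at least $1/2-O(\gamma)\ge1/4$. Hence $W$ is $(O(\mu),O(\gamma))$-incoherent, and so is $Z$. ∎

**Remark 2.** Both algorithms are polynomial in the bit model. There are $O(\log(K/\gamma))$ scales, the filtered matrices are rational, and the tests can be decided exactly after squaring. The only irrational quantities are normalizing factors, and relative accuracy $\gamma$ suffices for them. We round so that $\hat u$ and $\hat y$ have length at most one, and so that the nonzero columns in Theorem 7 have length at least one. The rounding errors are absorbed by the diagonal of $\Gamma$, by $\delta_k$, and by the $O(\gamma)$ term in Theorem 7.

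## V. Conclusion and Future Work

### A. Summary of Contributions

Unless P = NP, the constant-factor approximability of orthogonal NMF is lost at every angle below $\pi/2$. It returns once an additive error is allowed. The best possible exponent of $\gamma$ in that error is $1$ if the angle constraints must hold exactly. It is $2$ if the cosine bounds may be relaxed by a constant factor, and removing the constraints on the output altogether gives no further gain.

### B. Future Work and Open Problems

1. If only the pairwise bound $\mu$ is imposed, the best additive term for relaxed outputs lies between $\Omega(\mu^2)$ and $O(K^2\mu^2)$. We have not determined its dependence on $K$.
2. Theorem 4 also covers constraints on a single factor, but our algorithms use both.
3. We have not optimized the constants or tested the algorithms numerically.

## Appendix A: Proof of Theorem 5

We may assume that $C$ is an integer. Take a 3CNF formula on $n\ge3$ variables, with three distinct variables in each clause. For $\delta\in(0,1/2)$, consider the following constraints on $w\in\mathbb R_+^{2n}$, whose coordinates are the literals:
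$$w(\ell)\le1+\delta,\qquad w(\ell)+w(\bar\ell)\le2,\qquad\sum_{\ell\in\text{clause}}w(\bar\ell)\le3+\delta.$$
Write them as $a_j^Tw\le1$ for $j=1,\dots,m$. Then $a_j\ge0$, $\|a_j\|\le1$ and $m\ge3n$. Put
$$K=m+1,\qquad\delta=K^{-C-1}/8,\qquad\xi=\delta^2/(10n),\qquad\rho^2=2n(1+\delta^2).$$

A satisfying assignment gives a feasible $w^*$ of norm $\rho$, with entries $1+\delta$ on true literals and $1-\delta$ on false ones.

Suppose instead that the formula is unsatisfiable, and let $w$ be feasible. If $p$ is the larger of the two coordinates of a variable, their squares sum to at most $2+2(p-1)_+^2$. Some variable has $p\le1+\delta/2$, since otherwise the larger coordinates would define a satisfying assignment. Hence $\|w\|^2\le\rho^2-3\delta^2/2$. By homogeneity, $\max_ja_j^Tw\ge(1+3\xi)\|w\|/\rho$ for every $w\ge0$.

Choose a rational $\rho'\in[\rho/(1+\xi),\rho]$, and let $A$ have columns $\rho'a_j$. They have norm at most $\sqrt K$. In the unsatisfiable case,
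$$\max_jA_j^Tw\ge(1+\xi)\|w\|\quad\text{for all }w\ge0. \tag{8}$$
Let $\mu=K^{-C'}$, with the constant $C'$ so large that $\mu\le\xi/(20K^4)$ and $2K^{C+1/2}\mu^\epsilon\le\xi/8$. Put $\beta=\mu\xi/2$ and
$$V=\begin{bmatrix}I_m&0\\ \mu A&\beta\mathbf 1\end{bmatrix}.$$
This matrix has $K$ columns, and $\|V\|_F\le2\sqrt K$.

*Satisfiable case.* Take $H=I$, and obtain $W$ from $V$ by replacing $\mathbf 1$ with $w^*$. A cosine involving the last column is at most $\mu$, and any other is at most $K\mu^2\le\mu$. So $\mathrm{OPT}\le\beta\delta\sqrt{2n}$, and the assumed algorithm has error at most $\beta/8+\beta/4<\beta/2$.

*Unsatisfiable case.* Suppose that a feasible product $M=WH$ has error less than $\beta/2$. Eliminating the block $\mu A$ from $V$ is a row operation of norm at most $2$. So the smallest singular value of $V$ is at least $\beta\sqrt{2n}/2$. Thus $M$ has rank $K$, and the square matrix $H$ is invertible.

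Scale the rows of $H$ to unit length. Then $\|H^TH-I\|=\|HH^T-I\|\le K\mu$, so any two entries in one row have product at most $K\mu$. Every row has an entry of at least $K^{-1/2}$. These entries lie in different columns, because $1/K>\mu$. After permuting and rescaling the terms, we may therefore write $H=I+\Theta$, where $\Theta$ has zero diagonal and entries in $[0,K^2\mu]$. It follows that
$$M-M\Theta\le W\le M. \tag{9}$$

The lower $2n$ rows of $M$ have entries at most $2\sqrt K\mu$. On those rows, each column of $M\Theta$ has norm at most $2K^4\mu^2\le\beta/2$. So on those rows, each column of $W$ is within $\beta$ of the corresponding column of $V$. In particular, the lower part $w$ of $W_K$ is nonzero.

For $j\le m$, (9) also gives $W(j,j)\ge1/2$ and $\|W_j\|\le1+2\sqrt K\mu$. The angle constraint then forces $W(j,K)\le4\mu\|W_K\|$, and so $\|w\|\ge(1-4\sqrt K\mu)\|W_K\|$. For the index $j$ given by (8), we have $W_j^TW_K\ge(\mu(1+\xi)-\beta)\|w\|$. Hence
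$$\frac{W_j^TW_K}{\|W_j\|\|W_K\|}\ge\mu\,\frac{(1+\xi/2)(1-4\sqrt K\mu)}{1+2\sqrt K\mu}>\mu,$$
a contradiction. Comparing the error of the algorithm with $\beta/2$ therefore decides 3SAT. ∎

## Appendix B: Proof of Lemma 6

Let $\mathcal L$ be the list of cones that Algorithm 1 would store without the limit $K$. The *noise* of a cone $(\lambda,z,S)$ is $\nu=\|(\Delta_\lambda)_S\|_F$. The axes of stored cones are more than $\pi/6>2\alpha$ apart, so cones at one scale have disjoint index sets. By Lemma 1,
$$\sum_{j\in\mathcal L}\lambda_j^2\nu_j^2=O(\mathrm{OPT}^2). \tag{10}$$
Call a cone *quiet* if $\nu\le\alpha$.

The implied constants in the next two lemmas do not depend on $\alpha$. We choose $\alpha$ small compared with them, and then $\gamma_0$ small compared with $\alpha$. The first lemma shows that a quiet cone identifies one component.

**Lemma 9.** For every quiet cone $(\lambda,z,S)$ in $\mathcal L$, there is a component $k$ with $\|z-y_k\|=O(\sqrt\alpha)$ and $\sigma_k\ge\lambda/2$. If also $\sigma_k<4\lambda$, then its triple satisfies
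$$\hat u=u_k+Up+O(\nu),\qquad\hat y=y_k+Yp'+O(\nu),\qquad\hat\sigma=\sigma_k\big(1+O(\gamma+\nu)\big),$$
where $|p(k)|,|p'(k)|=O(\gamma)$ and, for $l\ne k$,
$$|p(l)|,\ |p'(l)|=O\big(\min\{1,\sigma_l/\sigma_k\}\,\bar G(l,k)\big). \tag{11}$$

*Proof:* Let $\Pi$ be the coordinate projection onto $S$, and put $x=g/\|g\|\ge0$. We have $1/4\le\|g\|\le\|Q_\lambda(V)z\|\le1$. The definition of $S$ gives $Q_\lambda(V)\Pi=zg^T+O(\alpha)$.

Put $A=D^2Y^T\Pi\ge0$ and $\zeta=Ax/\|g\|\ge0$. Since the cone is quiet, Lemma 2 gives $YA=zg^T+O(\alpha)$. The singular values of $Y$ are $1+O(\gamma)$, so
$$Y\zeta=z+O(\alpha),\qquad\|\zeta\|=1+O(\alpha),\qquad A=\zeta g^T+O(\alpha).$$
The off-diagonal entries of $AA^T$ are bounded by those of $G$. Therefore
$$\begin{aligned}\|\zeta\|^4\|g\|^2=(\zeta^TAx)^2\le\|A^T\zeta\|^2&\le\|\operatorname{diag}(\zeta)A\|_F^2+\zeta^TG\zeta\\&\le\|\zeta\|_\infty^2\|\zeta\|^2\|g\|^2+O(\alpha).\end{aligned}$$
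So $\zeta(k)\ge1-O(\alpha)$ for some $k$, and $\|z-y_k\|=O(\sqrt\alpha)$. Moreover, $d_k^2\,y_k^Tx=\|g\|\zeta(k)\ge1/5$. This gives $y_k^Tx\ge1/5$ and $d_k^2\ge1/5$, and hence $\sigma_k\ge\lambda/2$.

For the finer estimates, note that each $q_n$ with $n\in S$ is within angle $\pi/3$ of $y_k$. Thus $x(n)\le4\|q_n\|\le8y_k^Tq_n$. The entrywise minimum
$$x_1=\min\{x,\ 8|Q_\lambda(X)y_k|\}$$
therefore satisfies $\|x-x_1\|\le8\nu$. By Lemma 2,
$$0\le Y^Tx_1\le8\,Y^TY(I+|\Gamma_0|)Y^TYe_k.$$
So $Y^Tx_1$ equals $\omega e_k$ plus the $k$-th column of a dominated matrix, where $\omega=y_k^Tx_1\in[1/6,1]$.

We have $[a;b]=\Phi_\lambda(X)x_1+O(\nu)$. A second use of Lemma 2 gives
$$a=\omega d_k^3\bar d_k\,u_k+UDv+O(\nu),\qquad b=\omega d_k^4\,y_k+YDv'+O(\nu),$$
where $|v|,|v'|\le\bar Ge_k$.

If $\lambda/2\le\sigma_k<4\lambda$, both leading coefficients are bounded below by a positive constant, and their ratio is $d_k/\bar d_k=\sigma_k/\lambda$. Normalizing $a$ and $b$ gives the three estimates, and the cap in the definition of $\hat\sigma$ is inactive. Finally, (11) follows from $d_l\le\min\{1,4\sigma_l/\sigma_k\}$. ∎

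Conversely, a component is detected unless its own columns are noisy. Define
$$T_k=\Big\{n:\ y_k(n)>0,\ \sum_{l\ne k}y_l(n)\le4\gamma\,y_k(n)\Big\}.$$
These sets are disjoint, and (1) gives $\sum_{n\in T_k}y_k(n)^2\ge3/4$.

**Lemma 10.** Let $\lambda\in\Lambda$ and $2\lambda\le\sigma_k<4\lambda$, and suppose that $\|(\Delta_\lambda)_{T_k}\|_F\le\alpha/20$. Then $\mathcal L$ contains a cone of scale at least $\lambda$ whose axis is within angle $\pi/6+\alpha$ of $y_k$.

*Proof:* Let $T'$ be the set of $n\in T_k$ with $\|\Delta_\lambda e_n\|\le\alpha y_k(n)/10$. The hypothesis gives $\sum_{n\in T'}y_k(n)^2\ge1/2$. For $n\in T'$, Lemma 2 gives
$$\|q_n/y_k(n)-d_k^2y_k\|\le\alpha/10+O(\gamma)\le\alpha/5.$$
Since $d_k^2\ge4/5$, each such $q_n$ is within angle $\alpha/2$ of $y_k$.

When any one of these columns is examined, $S$ contains $T'$, and $g(n)\ge y_k(n)/2$ on $T'$. So $\|g\|\ge1/4$. The cone is then stored, unless an earlier axis lies within $\pi/6$ of its own. Either case proves the claim. ∎

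*Proof of Lemma 6:* Associate each quiet cone with the component given by Lemma 9. Distinct cones receive distinct components, because their axes are separated. Call the cone and its component *good* if $\sigma_k<4\lambda$.

We first show that the components which are not good have $\sum\sigma_k^2=O(\varrho^2)$. Let $\lambda(k)$ be the power of two with $2\lambda(k)\le\sigma_k<4\lambda(k)$. Note that $\lambda(k)\le\|V\|_F$. There are three cases.

1. The components with $\lambda(k)\notin\Lambda$ contribute at most $16\gamma^4\|V\|_F^2$.
2. Those that violate the noise hypothesis of Lemma 10 contribute $O(\mathrm{OPT}^2)$, by Lemma 1 and the disjointness of the sets $T_k$.
3. To each remaining component, Lemma 10 assigns a cone of scale greater than $\sigma_k/4$. This assignment is injective, since the $y_k$ are nearly orthogonal. If the cone were quiet, it would be associated with $k$, and $k$ would be good. So its noise exceeds $\alpha$, and (10) bounds the total by $O(\mathrm{OPT}^2)$.

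A cone that is not good either has noise above $\alpha$, or has $\lambda\le\sigma_k/4$ for its own component $k$, which is not good. Hence these cones have $\sum\lambda_j^2=O(\varrho^2)$.

The algorithm keeps the first $K$ cones of $\mathcal L$, and there are at most $K$ good cones. So the discarded good cones can be mapped injectively to retained cones that are not good and have no smaller scale. The components lost in this way have $\sum\sigma_k^2=O(\varrho^2)$. Let $\mathcal M$ index the retained good cones. Since $\hat\sigma_j\le8\lambda_j$, part 1 follows.

By (10), $\sum_{k\in\mathcal M}\sigma_k^2\nu_k^2=O(\mathrm{OPT}^2)$. Together with Lemma 9, this gives part 3.

For part 2, let the $k$-th column of $\Gamma$ be the vector $p$ of Lemma 9, restricted to $\mathcal M$. Both norm bounds on $\Gamma$ follow from (11). The remainder $R$ consists of the $O(\nu_k)$ terms and the terms $p(l)u_l$ with $l\notin\mathcal M$. After multiplication by $\Sigma_{\mathcal M}$, the former have Frobenius norm $O(\mathrm{OPT})$. By (11), the latter have Frobenius norm
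$$O\Big(\|\bar G\|\Big(\sum_{l\notin\mathcal M}\sigma_l^2\Big)^{1/2}\Big)=O(\varrho).$$
The argument for $\hat Y$ is the same. ∎
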